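# Weakly Convex Sparse Recovery in Impulsive Noise: Global Convergence of ADMM below the ℓ₁ Phase Transition of Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse recovery with the ℓ₁ loss and a weakly convex penalty. The matrix is Gaussian, the signal has i.i.d. entries, the outliers have fixed positions and signs, and all dimensions grow proportionally. For every sparsity ratio, outlier ratio and amplitude law, a tuned weakly convex objective has the true signal as its only stationary point with a fixed percentage fewer measurements than the ℓ₁ penalty needs. In the same regime, the alternating direction method of multipliers (ADMM) of Liu, Yang, Gu and So converges to the signal from every starting point, given exact updates and a large enough penalty parameter, which is independent of the dimension. For mildly nonconvex penalties and amplitudes with positive density at zero, we determine the exact threshold between this behavior and failure from every starting point. If outliers are few and the amplitudes are continuously spread over enough scales, a suitable penalty succeeds with a number of measurements arbitrarily close, in ratio, to the sparsity.

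*Keywords:* Weakly convex optimization, impulsive noise, ADMM, phase transition, stationary points

## 1. Introduction

Robust sparse recovery seeks a sparse vector $\mathbf x^\circ\in\mathbb R^N$ from

$$\mathbf y=\mathbf A\mathbf x^\circ-\mathbf z^\circ, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is known and $\mathbf z^\circ$ is a sparse vector of outliers. Liu, Yang, Gu and So [1] proposed the formulation

$$\min_{\mathbf x}\ \|\mathbf A\mathbf x-\mathbf y\|_1+\lambda J(\mathbf x) \tag{2}$$

with a weakly convex penalty $J$, together with an ADMM for solving it. One motivation was that nonconvex penalties appear to need fewer measurements than the ℓ₁ norm. Their analysis concerns the global minimizer under a restricted isometry condition, and they left convergence of the algorithm open.

For Gaussian matrices, the number of measurements required by the ℓ₁ penalty is known precisely, without outliers [2, 3] and with them [4, 5]. Guarantees for local methods with nonconvex penalties [6–8] rest on null space or restricted convexity conditions of the kind that already make ℓ₁ succeed. Thresholds below the ℓ₁ curve are known for global minimizers of ℓ_q penalties [9], and have been predicted for weakly convex penalties by the replica method [10]. Two-step reweighting [11] and message passing [12, 13] also cross the curve, and message passing adapted to the signal law can give larger savings than those in Section 3. Those analyses follow a prescribed trajectory and do not exclude other stationary points.

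The standard convergence theorems for nonconvex ADMM [14, 15] need smoothness and range conditions that the splitting in [1] does not meet, and nonconvex ADMM can cycle [16]. Closest to our argument, Barber and Sidky [17] treat nonsmooth problems under an assumed restricted strong convexity about a target point.

We ask whether (2) can succeed where ℓ₁ fails without acquiring any wrong stationary point. In the Gaussian model of Section 3, our contributions are as follows:

i) For every amplitude law, a tuned weakly convex penalty crosses the ℓ₁ threshold, has no wrong stationary point, and makes the ADMM of [1] converge globally (Theorem 4). To our knowledge, neither of the last two properties was previously known below that threshold.

ii) For mild nonconvexity and amplitudes with enough mass near zero, such as the Gaussian amplitudes used in [1], we find the exact phase transition of the algorithm (Theorem 3).

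iii) With few outliers, the saving approaches a quarter for very sparse signals with uniform amplitudes. For widely spread amplitudes, $M$ can approach the number of nonzero entries (Theorems 5 and 6).

Throughout, $\|\cdot\|$ is the ℓ₂ or spectral norm, $[\mathbf a;\mathbf b]$ stacks two vectors, and $a_+=\max(a,0)$. The variable $g$ is standard normal with distribution function $\Phi$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

## 2. Algorithm Development

**Definition 1:** The penalties considered here are

$$J(\mathbf x)=\sum_{i=1}^N F(x_i),\qquad F(x)=\int_0^{|x|}f(s)\,ds,$$

where $f:[0,\infty)\to[0,1]$ is nonincreasing and $2\beta$-Lipschitz, and $f(0)=1$.

Then $F(x)+\beta x^2$ is convex, and $F$ belongs to the class used in [1, 6]. Its subdifferential is $\{\operatorname{sign}(x)f(|x|)\}$ for $x\ne0$ and $[-1,1]$ at zero. Our main example is

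$$f(s)=1-\theta\min(s/b,1),\qquad 0\le\theta\le1,\quad b>0. \tag{3}$$

It interpolates between the ℓ₁ norm at $\theta=0$ and the minimax concave penalty (MCP) [18] at $\theta=1$.

Put $\hat{\mathbf A}=[\mathbf A\ \ -\mathbf I]$, $\mathbf v=[\mathbf x;\mathbf z]$, $\mathbf v^\circ=[\mathbf x^\circ;\mathbf z^\circ]$ and $G(\mathbf v)=\lambda J(\mathbf x)+\|\mathbf z\|_1$. Problem (2) minimizes $G$ subject to $\hat{\mathbf A}\mathbf v=\mathbf y$. A point $\mathbf x$ is *stationary* if

$$-\hat{\mathbf A}^T\boldsymbol\gamma\in\partial G([\mathbf x;\mathbf A\mathbf x-\mathbf y])$$

for some multiplier $\boldsymbol\gamma$. The last $M$ coordinates show that $\|\boldsymbol\gamma\|\le\sqrt M$. Every local minimizer is stationary, because $F(x)-|x|$ is continuously differentiable.

With exact updates and penalty parameter $\rho>0$, the ADMM of [1] is

$$\begin{aligned}
\mathbf v^{n+1}&\in\arg\min_{\mathbf v}\ G(\mathbf v)+\tfrac\rho2\|\mathbf v-\mathbf w^n+\boldsymbol\gamma_2^n/\rho\|^2,\\
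\mathbf w^{n+1}&=\arg\min_{\mathbf w}\ \|\hat{\mathbf A}\mathbf w-\mathbf y+\boldsymbol\gamma_1^n/\rho\|^2+\|\mathbf v^{n+1}-\mathbf w+\boldsymbol\gamma_2^n/\rho\|^2,\\
\boldsymbol\gamma_i^{n+1}&=\boldsymbol\gamma_i^n+\rho\,\mathbf r_i,\qquad i=1,2,
\end{aligned} \tag{4}$$

where $\mathbf r_1=\hat{\mathbf A}\mathbf w^{n+1}-\mathbf y$ and $\mathbf r_2=\mathbf v^{n+1}-\mathbf w^{n+1}$. We also write $\boldsymbol\Delta=\mathbf w^{n+1}-\mathbf w^n$.

**Lemma 1:** For $n\ge0$ we have $\boldsymbol\gamma_2^{n+1}=\hat{\mathbf A}^T\boldsymbol\gamma_1^{n+1}$ and

$$\mathbf s^{n+1}:=-\hat{\mathbf A}^T\boldsymbol\gamma_1^{n+1}-\rho\boldsymbol\Delta\in\partial G(\mathbf v^{n+1}),\qquad
\|\boldsymbol\gamma_1^{n+1}\|\le\sqrt M+\rho\|\boldsymbol\Delta\|. \tag{5}$$

Moreover $\mathbf r_2=\hat{\mathbf A}^T\mathbf r_1$ for $n\ge1$, and also for $n=0$ if all variables start at zero. If $\mathbf v^n\to\mathbf v^\circ$, then $\mathbf x^\circ$ is stationary.

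*Proof:* The first identity and the inclusion are the optimality conditions of the two minimizations. The last $M$ coordinates of the inclusion give the norm bound. Subtracting the first identity at consecutive steps gives $\mathbf r_2=\hat{\mathbf A}^T\mathbf r_1$, that is,

$$\mathbf v^{n+1}-\mathbf v^\circ=(\mathbf I+\hat{\mathbf A}^T\hat{\mathbf A})(\mathbf w^{n+1}-\mathbf v^\circ).$$

If $\mathbf v^n\to\mathbf v^\circ$, it follows that $\boldsymbol\Delta\to\mathbf 0$ and that $\boldsymbol\gamma_1^n$ is bounded. The graph of $\partial G$ is closed, so a subsequential limit of (5) proves stationarity. ∎

Our analysis rests on the following *radial inequality*:

$$\langle\mathbf s,\mathbf h\rangle\ge\sqrt N\,\big(c\|\mathbf h\|-C\|\hat{\mathbf A}\mathbf h\|\big)
\quad\text{for all }\|\mathbf h\|<R,\ \ \mathbf s\in\partial G(\mathbf v^\circ+\mathbf h). \tag{6}$$

It says that $G$ increases along every nearly feasible ray from $\mathbf v^\circ$. It concerns one signal only, and it can hold when ℓ₁ recovery of that signal fails.

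**Theorem 1:** Suppose that (6) holds with $0<c\le C$ and $R\in(0,\infty]$, and that $M\le C^2N$ and $\|\hat{\mathbf A}\|\le C$. There are $\rho_0$ and $\alpha<1$, depending only on $c$, $C$ and $\lambda\beta$, with the following properties.

(a) If $R=\infty$, then $\mathbf x^\circ$ is the global minimizer and the only stationary point of (2). If $\mathbf y$ is replaced by $\mathbf y+\mathbf e$, every stationary point is within $(2C/c)\|\mathbf e\|$ of $\mathbf x^\circ$.

(b) If $R=\infty$ and $\rho\ge\rho_0$, then $\limsup_n\|\mathbf v^n-\mathbf v^\circ\|^{1/n}\le\alpha$ from every starting point.

(c) If $R^2>9(\|\mathbf v^\circ\|^2+N)$ and $\rho\ge\rho_0$, the same convergence holds from the zero starting point.

*Proof:* Integrating (6) along a segment gives $G(\mathbf v^\circ+\mathbf h)-G(\mathbf v^\circ)\ge c\sqrt N\|\mathbf h\|$ whenever $\hat{\mathbf A}\mathbf h=\mathbf 0$ and $\|\mathbf h\|<R$. Hence $\mathbf x^\circ$ is a local minimizer, and a global one if $R=\infty$. In particular, its set $\Gamma$ of multipliers is nonempty.

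At a stationary point for the data $\mathbf y+\mathbf e$, the error $\mathbf h=\mathbf v-\mathbf v^\circ$ satisfies $\hat{\mathbf A}\mathbf h=\mathbf e$. The subgradient $\mathbf s=-\hat{\mathbf A}^T\boldsymbol\gamma$ has $\langle\mathbf s,\mathbf h\rangle\le C\sqrt N\|\mathbf e\|$. Now (6) proves (a). We prove (b) and (c) in four steps.

*Step 1: use of weak convexity.* Let $\boldsymbol\gamma\in\Gamma$, $\mathbf s^\circ=-\hat{\mathbf A}^T\boldsymbol\gamma$ and $\mu=8\lambda\beta C^2/c^2$. For $\mathbf h$ and $\mathbf s$ as in (6),

$$\langle\mathbf s-\mathbf s^\circ,\mathbf h\rangle\ge-\mu\|\hat{\mathbf A}\mathbf h\|^2. \tag{7}$$

Indeed, if $c\|\mathbf h\|\ge2C\|\hat{\mathbf A}\mathbf h\|$, the left side is nonnegative by (6). Otherwise, weak convexity bounds it below by $-2\lambda\beta\|\mathbf h\|^2\ge-\mu\|\hat{\mathbf A}\mathbf h\|^2$.

*Step 2: decrease of an energy.* Set $\rho_0=\max\{4\lambda\beta,\ 4\mu(1+C^2)^2,\ C\sqrt{1+C^2}\}$. Following the usual approach to ADMM [17, 19], define

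$$E_n(\boldsymbol\gamma)=\|\mathbf w^n-\mathbf v^\circ\|^2+\rho^{-2}\|\boldsymbol\gamma_1^n-\boldsymbol\gamma\|^2+\rho^{-2}\|\boldsymbol\gamma_2^n-\hat{\mathbf A}^T\boldsymbol\gamma\|^2 .$$

Let $\mathbf h=\mathbf v^{n+1}-\mathbf v^\circ=\mathbf r_2+\mathbf w^{n+1}-\mathbf v^\circ$, $\mathbf d_1=\boldsymbol\gamma_1^{n+1}-\boldsymbol\gamma$ and $\mathbf d_2=\hat{\mathbf A}^T\mathbf d_1$. By (5),

$$\langle\mathbf s^{n+1}-\mathbf s^\circ,\mathbf h\rangle=-\langle\mathbf d_1,\mathbf r_1\rangle-\langle\mathbf d_2,\mathbf r_2\rangle-\rho\langle\boldsymbol\Delta,\mathbf w^{n+1}-\mathbf v^\circ\rangle-\rho\langle\boldsymbol\Delta,\mathbf r_2\rangle .$$

Put $D_n^2=\|\mathbf r_1\|^2+\|\mathbf r_2+\boldsymbol\Delta\|^2$. Expanding the squares in $E_n$ gives

$$E_n-E_{n+1}=D_n^2+\tfrac2\rho\langle\mathbf s^{n+1}-\mathbf s^\circ,\mathbf h\rangle .$$

When $\mathbf r_2=\hat{\mathbf A}^T\mathbf r_1$, we have $\|\hat{\mathbf A}\mathbf h\|=\|\mathbf r_1+\hat{\mathbf A}\mathbf r_2\|\le(1+C^2)\|\mathbf r_1\|$. If also $\|\mathbf h\|<R$, then (7) yields

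$$E_n(\boldsymbol\gamma)-E_{n+1}(\boldsymbol\gamma)\ge D_n^2/2\qquad\text{for every }\boldsymbol\gamma\in\Gamma. \tag{8}$$

In case (b), this holds for all $n\ge1$.

In case (c), $E_0\le\|\mathbf v^\circ\|^2+N$. The proximal map of $G/\rho$ is 2-Lipschitz and sends $\mathbf v^\circ+\mathbf s^\circ/\rho$ to $\mathbf v^\circ$, so $\|\mathbf h\|\le3\sqrt{E_n}$. Induction gives $\|\mathbf h\|<R$ and (8) for all $n\ge0$.

*Step 3: convergence.* From here on, constants in $O(\cdot)$ depend only on $c$ and $C$. By (8), $D_n\to0$. The norms of $\mathbf r_2$, $\boldsymbol\Delta$ and $\hat{\mathbf A}\mathbf h$ are $O(D_n)$. By (5),

$$\langle\mathbf s^{n+1},\mathbf h\rangle\le(C\sqrt N+\rho\|\boldsymbol\Delta\|)\|\hat{\mathbf A}\mathbf h\|+\rho\|\boldsymbol\Delta\|\|\mathbf h\| .$$

Once $\rho\|\boldsymbol\Delta\|\le c\sqrt N/2$, comparison with (6) gives $\|\mathbf h\|\le(6C/c)\|\hat{\mathbf A}\mathbf h\|=O(D_n)$. Thus $\mathbf v^n\to\mathbf v^\circ$.

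*Step 4: the rate.* Let $\mathcal B=\partial G(\mathbf v^\circ)$, which is a box. We claim that every $\boldsymbol\gamma'$ satisfies

$$\operatorname{dist}(\boldsymbol\gamma',\Gamma)\le(2C/c)\operatorname{dist}(-\hat{\mathbf A}^T\boldsymbol\gamma',\mathcal B). \tag{9}$$

Let $\boldsymbol\gamma$ be the projection of $\boldsymbol\gamma'$ onto the polyhedron $\Gamma$. Then $\boldsymbol\gamma'-\boldsymbol\gamma=-\hat{\mathbf A}\mathbf a$ for some $\mathbf a$ normal to $\mathcal B$ at $-\hat{\mathbf A}^T\boldsymbol\gamma$. Applying (6) to $r\mathbf a$ and letting $r\downarrow0$ gives

$$\sqrt N(c\|\mathbf a\|-C\|\hat{\mathbf A}\mathbf a\|)\le\max_{\mathbf s\in\mathcal B}\langle\mathbf s,\mathbf a\rangle=-\langle\boldsymbol\gamma,\hat{\mathbf A}\mathbf a\rangle .$$

Hence $\|\mathbf a\|\le(2C/c)\|\boldsymbol\gamma'-\boldsymbol\gamma\|$. Normality also gives

$$\|\boldsymbol\gamma'-\boldsymbol\gamma\|^2=\langle-\hat{\mathbf A}^T(\boldsymbol\gamma'-\boldsymbol\gamma),\mathbf a\rangle\le\operatorname{dist}(-\hat{\mathbf A}^T\boldsymbol\gamma',\mathcal B)\|\mathbf a\|,$$

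and (9) follows.

For large $n$, the vector $\mathbf v^{n+1}$ has the correct signs on the support of $\mathbf v^\circ$, so $\operatorname{dist}(\mathbf s^{n+1},\mathcal B)\le2\lambda\beta\|\mathbf h\|$. By (5) and (9), $\operatorname{dist}(\boldsymbol\gamma_1^{n+1},\Gamma)=O(\rho D_n)$. Writing $E_n^*=\min_\Gamma E_n$, we obtain

$$E_{n+1}^*=O(D_n^2)=O(E_n^*-E_{n+1}^*).$$

So $E_n^*$ eventually decreases by a fixed factor at each step. Since $\|\mathbf h\|^2=O(D_n^2)=O(E_n^*)$, the proof is complete. ∎

## 3. Model Analysis

We use the following model as $N\to\infty$.

- The entries of $\mathbf A$ are independent $\mathcal N(0,1/N)$, and $M/N\to\delta>0$.
- The entries of $\mathbf x^\circ$ are independent copies of a variable $X$, independent of $\mathbf A$, with $\Pr(X\ne0)=\varepsilon\in(0,1)$. The *amplitude law* is $H(s)=\Pr(|X|\le s\mid X\ne0)$. No moments are assumed.
- The sign pattern of $\mathbf z^\circ$ is deterministic, and the fraction of nonzero entries tends to $\eta\in(0,1)$. Their magnitudes are arbitrary and may depend on $\mathbf A$.

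**Definition 2:** *Global recovery* holds if, w.h.p., the conclusions of Theorem 1(a) and (b) hold with constants independent of $N$. *Failure* holds if, w.h.p., $\mathbf x^\circ$ is not stationary for any $\lambda>0$.

By Lemma 1, failure implies that no choice of $\lambda$, $\rho$ and starting point gives $\mathbf v^n\to\mathbf v^\circ$.

Let $\kappa=\mathbb E[f(|X|)^2\mid X\ne0]$, which we assume to be positive, and define

$$\psi(\varepsilon,\kappa)=\min_{t\ge0}\ \big\{\varepsilon(1+\kappa t^2)+(1-\varepsilon)\mathbb E(|g|-t)_+^2\big\},\qquad I(\eta)=1-\psi(\eta,1). \tag{10}$$

The minimizer $t_\kappa$ solves $\varepsilon\kappa t=(1-\varepsilon)\mathbb E(|g|-t)_+$. It is positive and decreasing in $\kappa$, and $\psi$ is strictly increasing in $\kappa$. We will compare the two ratios

$$\delta_F=\frac{\psi(\varepsilon,\kappa)}{I(\eta)},\qquad \delta_1=\frac{\psi(\varepsilon,1)}{I(\eta)}. \tag{11}$$

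The second is the threshold of the optimally tuned ℓ₁ penalty.

The loss enters through

$$P(\tau)=(1-\eta)\Pr(|g|\le\tau),\qquad Q(\tau)=\eta\tau^2+(1-\eta)\mathbb E\min(g^2,\tau^2).$$

Gaussian integration by parts gives $P(\tau)=(1-\eta)\mathbb E[|g|\min(|g|,\tau)]$. Hence $1-2P+Q$ is the function minimized in $\psi(\eta,1)$. At its minimizer $\tau_\eta$, the first-order condition reads $P=Q$. Therefore

$$P(\tau_\eta)=Q(\tau_\eta)=I(\eta). \tag{12}$$

The penalty enters through a function of the error scale $\sigma>0$:

$$m(g,x;t,\sigma)=\sup_{a\in\mathbb R,\ s\in\partial F(x+\sigma a)}\{2(g-ts)a-a^2\},\qquad \Psi(t,\sigma)=\mathbb E\,m(g,X;t,\sigma), \tag{13}$$

where $g$ and $X$ are independent. We have $0\le m\le(|g|+t)^2$, and only $|a|\le2(|g|+t)$ matters in the supremum.

Writing $a=u/\sigma$ makes the constraint on $(u,s)$ independent of $(t,\sigma)$, which shows that $m$ is continuous in $(t,\sigma)$. It extends continuously to $\sigma=0$, with value $\operatorname{dist}^2(g,t\,\partial F(x))$, and to $\sigma=\infty$, with value $(|g|-tf(\infty))_+^2$. In particular, $\Psi(t,0)$ is the function minimized in (10).

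We use Gordon's comparison theorem [20] in the following form; see also [21].

**Lemma 2:** Let $\mathbf W\in\mathbb R^{M\times N}$, $\mathbf g\in\mathbb R^M$ and $\boldsymbol\xi\in\mathbb R^N$ have independent standard normal entries. Let $h$ range over a compact metric space and $\mathbf a$ over a compact set of unit vectors. Let $\mathbf u(h)\in\mathbb R^N$ and $\phi(h,\mathbf a)\in\mathbb R$ be continuous. For every real $r$,

$$\Pr\Big(\min_h\max_{\mathbf a}\{\mathbf a^T\mathbf W\mathbf u+\phi\}<r\Big)\le2\Pr\Big(\min_h\max_{\mathbf a}\{\|\mathbf u\|\,\mathbf g^T\mathbf a-\boldsymbol\xi^T\mathbf u+\phi\}\le r\Big).$$

**Theorem 2:** Let $F$ satisfy Definition 1, and put $t(\tau)=\lambda\tau/\sqrt{\delta Q(\tau)}$.

(a) Let $0<d<d'$ and $\bar\sigma\in(0,\infty]$, and let $\mathcal T\subset(0,\infty)$ be compact. Suppose that for each $\sigma\in(0,\bar\sigma)$, some $\tau\in\mathcal T$ satisfies

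$$\Psi(t(\tau),\sigma)\le d,\qquad \delta P(\tau)^2/Q(\tau)\ge d'. \tag{14}$$

Then w.h.p. (6) holds with $R=\bar\sigma\sqrt{Nd}$ and with $c,C$ independent of $N$. In particular, global recovery holds if $\bar\sigma=\infty$.

(b) If $\delta<\delta_F$, failure holds.

*Proof:* (a) Write $\mathbf h=[\mathbf h_1;\mathbf h_2]$ and $\ell(\mathbf h_2)=\max\{\langle\mathbf q,\mathbf h_2\rangle:\mathbf q\in\partial\|\mathbf z^\circ\|_1\}$. For a small $c>0$, call $\mathbf h$ *bad* if $0<\|\mathbf h\|<R$ and

$$\lambda\langle\mathbf s_1,\mathbf h_1\rangle+\ell(\mathbf h_2)\le c\sqrt N\|\mathbf h\|\quad\text{for some }\mathbf s_1\in\partial J(\mathbf x^\circ+\mathbf h_1). \tag{15}$$

This notion depends only on $\mathbf x^\circ$ and the signs of $\mathbf z^\circ$.

It suffices to show that w.h.p. every bad $\mathbf h$ has $\|\hat{\mathbf A}\mathbf h\|\ge c\|\mathbf h\|$. Indeed, all subgradients of $G$ have norm $O(\sqrt N)$, so (6) then holds for bad vectors when $C$ is large. For the other vectors it holds because $\langle\mathbf s_2,\mathbf h_2\rangle\ge\ell(\mathbf h_2)$ for all $\mathbf s_2\in\partial\|\mathbf z^\circ+\mathbf h_2\|_1$, by convexity. The remaining hypotheses of Theorem 1 hold w.h.p. for large $C$.

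Condition on $\mathbf x^\circ$. Apply Lemma 2 to the closure of the set of normalized bad vectors, with $\mathbf W=\sqrt N\mathbf A$, $\mathbf u=\mathbf h_1$, $\phi=-\sqrt N\mathbf a^T\mathbf h_2$ and $\mathbf a$ ranging over the unit sphere. By homogeneity, we need only show that w.h.p. all bad vectors satisfy

$$Y(\mathbf h):=\Big\|\frac{\|\mathbf h_1\|}{\sqrt N}\mathbf g-\mathbf h_2\Big\|-\frac{\langle\boldsymbol\xi,\mathbf h_1\rangle}{\sqrt N}\ge2c\|\mathbf h\|. \tag{16}$$

Let $C_1=\sqrt\delta+2$. W.h.p., $Y(\mathbf h)\ge\|\mathbf h_2\|-C_1\|\mathbf h_1\|$ for all $\mathbf h$. This is at least $\|\mathbf h\|/4$ if $\|\mathbf h_2\|\ge2C_1\|\mathbf h_1\|$. We may therefore assume $\|\mathbf h\|\le(1+2C_1)\|\mathbf h_1\|$.

Put $\sigma=\|\mathbf h_1\|/\sqrt{Nd}$ and choose $\tau$ by (14). Define $\mathbf p\in\tau\,\partial\|\mathbf z^\circ\|_1$ by $p_j=\tau\operatorname{sign}(z_j^\circ)$ at the outliers and $p_j=\operatorname{sign}(g_j)\min(|g_j|,\tau)$ elsewhere.

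The uniform law of large numbers [22] applies to families that are continuous in a compact parameter and have an integrable envelope. It gives $\|\mathbf p\|^2/M\to Q(\tau)$ and $\langle\mathbf p,\mathbf g\rangle/M\to P(\tau)$ uniformly on $\mathcal T$. It also gives $N^{-1}\sum_i m(\xi_i,x_i^\circ;t,\sigma)\to\Psi(t,\sigma)$ uniformly for bounded $t$ and $\sigma\in[0,\infty]$, where $\Psi$ is uniformly continuous. The $o(1)$ terms below are thus uniform in $\mathbf h$.

Let $t_N=\lambda\tau\sqrt N/\|\mathbf p\|=t(\tau)+o(1)$. Bound the norm in (16) below by the inner product with $\mathbf p/\|\mathbf p\|$. Using $\langle\mathbf p,\mathbf h_2\rangle\le\tau\ell(\mathbf h_2)$ and (15), we get

$$Y(\mathbf h)\ge(\sqrt{d'}-o(1))\|\mathbf h_1\|-\frac{c\,t_N}{\lambda}\|\mathbf h\|-\frac{\langle\boldsymbol\xi-t_N\mathbf s_1,\mathbf h_1\rangle}{\sqrt N}.$$

Applying (13) to each coordinate of $\mathbf h_1/\sigma$ gives

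$$\frac2\sigma\langle\boldsymbol\xi-t_N\mathbf s_1,\mathbf h_1\rangle-Nd\le\sum_i m(\xi_i,x_i^\circ;t_N,\sigma)\le N(d+o(1)).$$

Consequently

$$Y(\mathbf h)\ge(\sqrt{d'}-\sqrt d-o(1))\|\mathbf h_1\|-\frac{c\,t_N}{\lambda}\|\mathbf h\|,$$

which proves (16) for a sufficiently small constant $c$.

(b) This is a conic argument of the type used for convex programs [3, 5]. Let $\mathcal K_x$ and $\mathcal K_z$ be the closed cones generated by $\partial J(\mathbf x^\circ)$ and $\partial\|\mathbf z^\circ\|_1$. Stationarity for any $\lambda$ provides a nonzero $\boldsymbol\gamma\in\mathcal K_z$ with $-\mathbf A^T\boldsymbol\gamma\in\mathcal K_x$. It therefore implies

$$\min_{\mathbf q}\max_{\mathbf a}\ \mathbf a^T(-\sqrt N\mathbf A^T)\mathbf q\le0, \tag{17}$$

where $\mathbf q$ and $\mathbf a$ range over the unit vectors of $\mathcal K_z$ and of the polar cone of $\mathcal K_x$, respectively.

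Apply Lemma 2 with the dimensions exchanged. When $\boldsymbol\xi\notin\mathcal K_x$, Moreau's decomposition bounds the comparison quantity below by

$$\operatorname{dist}(\boldsymbol\xi,\mathcal K_x)-\big(\|\mathbf g\|^2-\operatorname{dist}^2(\mathbf g,\mathcal K_z)\big)^{1/2}. \tag{18}$$

The convex functions $t\mapsto N^{-1}\operatorname{dist}^2(\boldsymbol\xi,t\,\partial J(\mathbf x^\circ))$ converge pointwise to the coercive function in (10), so their minima converge. Thus $\operatorname{dist}^2(\boldsymbol\xi,\mathcal K_x)/N\to\psi(\varepsilon,\kappa)$. Likewise $\operatorname{dist}^2(\mathbf g,\mathcal K_z)/M\to\psi(\eta,1)$. Hence (18), divided by $\sqrt N$, tends to $\sqrt{\psi(\varepsilon,\kappa)}-\sqrt{\delta I(\eta)}>0$, and (17) has vanishing probability. ∎

The two parts of Theorem 2 meet whenever $\Psi(t_\kappa,\sigma)$ is largest at $\sigma=0$. Concavity of the penalty raises $\Psi$ at positive scales, while signal entries that reach the kink at zero lower it. The next lemma compares these effects.

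**Lemma 3:** For the penalty (3), let $C_t=8t\,\mathbb E[(|g|+t)^2+|g|+t]$. For all $t,\sigma>0$,

$$\Psi(t,\sigma)\le\Psi(t,0)+C_t\,\theta\min(\sigma/b,1)-\varepsilon t^2\,\mathbb E\big[\Phi(-t-|X|/\sigma)\mid X\ne0\big]. \tag{19}$$

*Proof:* Let $\chi(x)=\operatorname{sign}(x)\min(|x|/b,1)$. Each $s$ in (13) equals $s'-\theta\chi(x+\sigma a)$, where $s'$ is a subgradient of the absolute value at $x+\sigma a$. The expression in (13) is

$$U+2t\theta\,\big(\chi(x+\sigma a)-\chi(x)\big)a,\qquad U=2\big(g+t\theta\chi(x)-ts'\big)a-a^2 .$$

The second term is at most $2t\theta\min(\sigma/b,1)(a^2+2|a|)$. Since $|a|\le2(|g|+t)$, this accounts for the middle term of (19).

For $x=0$ we have $U\le(|g|-t)_+^2$. For $x>0$, put $a_*=g-tf(x)$. Since $s'a\ge a$,

$$U\le a_*^2-(a-a_*)^2\le a_*^2=m(g,x;t,0).$$

Suppose in addition that $g\le-t-x/\sigma$, so that $a_*\le-t-x/\sigma$. If $a\ge-x/\sigma$, the last display gives $U\le a_*^2-t^2$. If $a<-x/\sigma$, then $s'=-1$, and

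$$U=2(a_*+2t)a-a^2\le(|a_*|-2t)_+^2\le a_*^2-t^2 .$$

The case $x<0$ is symmetric. Taking expectations proves (19). ∎

**Theorem 3 (exact transition):** Suppose that $\liminf_{s\downarrow0}H(s)/s>0$. Use the penalty (3) with

$$\lambda=t_\kappa\sqrt{\delta I(\eta)}/\tau_\eta. \tag{20}$$

(a) For each $b>0$ there is $\theta_0=\theta_0(\varepsilon,H,b)>0$ such that, for $0<\theta\le\theta_0$, global recovery holds if $\delta>\delta_F$ and failure holds if $\delta<\delta_F$.

(b) Let $\theta=1$, which is the MCP, and suppose also that $\|\mathbf v^\circ\|^2\le BN$ w.h.p. There is $b_0=b_0(\varepsilon,H,B)$ such that the following holds for $b\ge b_0$. If $\delta>\delta_F$, then w.h.p. (4) started at zero converges to $\mathbf v^\circ$ as in Theorem 1(c), with constants independent of $N$. If $\delta<\delta_F$, failure holds.

In both cases $\delta_F<\delta_1$.

*Proof:* Failure is Theorem 2(b), and $\delta_F<\delta_1$ because $\kappa<1$. For $\delta>\delta_F$, take $\mathcal T=\{\tau_\eta\}$, $d=\psi(\varepsilon,\kappa)$ and $d'=\delta I(\eta)$. By (12) and (20), condition (14) reduces to

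$$\Psi(t_\kappa,\sigma)\le\Psi(t_\kappa,0). \tag{21}$$

We may assume $\kappa\ge1/4$, by taking $\theta\le1/2$ in (a) and $b$ large in (b). Then $t_1\le t_\kappa\le t_{1/4}$. The conditional expectation in (19) is at least $\Phi(-t_\kappa-1)H(\sigma)$. By hypothesis and monotonicity, $H(\sigma)$ is at least a constant multiple of $\min(\sigma,1)$. So there are $C_2,c_2>0$, depending only on $\varepsilon$ and $H$, with

$$\Psi(t_\kappa,\sigma)-\Psi(t_\kappa,0)\le C_2\theta\min(\sigma/b,1)-c_2\min(\sigma,1).$$

If $\theta\le c_2\min(b,1)/C_2$, then (21) holds at every scale, which proves (a).

If $\theta=1$ and $b\ge C_2/c_2$, it holds for $\sigma<\bar\sigma=c_2b/C_2$. Since $d\ge\varepsilon$, the radius in Theorem 2(a) satisfies $R^2\ge\bar\sigma^2\varepsilon N$. This exceeds $9(B+1)N$ for large $b$, and Theorem 1(c) proves (b). ∎

A strict gain over ℓ₁ needs no assumption on the amplitudes. It holds even when all nonzero entries have the same magnitude.

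**Theorem 4 (gain for every amplitude law):** For each $\varepsilon\in(0,1)$ there are $\theta,\omega\in(0,1)$, depending only on $\varepsilon$, with the following property. Let $\eta$ and $H$ be arbitrary, and let $b$ lie between the lower and upper quartiles of $H$. Then the penalty (3), with $\lambda=t_1\sqrt{\delta I(\eta)}/\tau_\eta$, achieves global recovery for all $\delta>(1-\omega)\delta_1$. For the ℓ₁ penalty, failure holds for all $\delta<\delta_1$.

*Proof:* The last claim is Theorem 2(b) with $\kappa=1$.

At least a quarter of the amplitude law lies in $[b,\infty)$. Hence $\kappa\le1-\theta/4$, and

$$\Psi(t_1,0)\le\psi(\varepsilon,1)-\varepsilon t_1^2\theta/4.$$

Choose $\sigma_0\in(0,1]$ with $C_{t_1}\sigma_0\le\varepsilon t_1^2/8$. Then choose $\theta\in(0,1/2]$ with

$$C_{t_1}\theta\le\varepsilon t_1^2\,\Phi(-t_1-1/\sigma_0)/4.$$

For $\sigma\le\sigma_0b$, the middle term of (19) is at most $\varepsilon t_1^2\theta/8$. For $\sigma>\sigma_0b$, it is offset by the last term, because $H(b)\ge1/4$. Thus at every scale

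$$\Psi(t_1,\sigma)\le d:=\psi(\varepsilon,1)-\varepsilon t_1^2\theta/8 .$$

Define $\omega$ by $d=(1-\omega)\psi(\varepsilon,1)$, and apply Theorem 2(a) with $\mathcal T=\{\tau_\eta\}$ and $d'=\delta I(\eta)$. ∎

**Remark 1:** The ratio $\delta_F$ is computed from the first-order condition at $\mathbf x^\circ$ alone. Under the hypotheses of Theorem 3(a), three things therefore happen at the same ratio: $\mathbf x^\circ$ becomes stationary, all other stationary points disappear, and ADMM becomes globally convergent to $\mathbf v^\circ$.

**Remark 2:** Part (b) of Theorem 3 cannot be strengthened to global recovery when $M<N$. Almost surely, $\mathbf A\mathbf x=\mathbf y$ has solutions whose entries all exceed $b$ in magnitude. For the MCP these are stationary, with objective value $\lambda Nb/2$. One sufficiently large outlier makes them better than $\mathbf x^\circ$. For the same reason, Theorem 1 of [1] needs an additional hypothesis when the penalty is bounded. We have not used that theorem.

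## 4. Examples

The saving guaranteed by Theorem 4 is small. We now treat two families analytically in which it is substantial. Both use the fact that, with few outliers, $t$ can be chosen separately at each scale.

**Lemma 4:** For $\omega>0$ and $K\ge1$ there is $\eta_0=\eta_0(\omega,K)>0$ with the following property. Let $d,T>0$, $\eta\le\eta_0$ and $\delta\ge(1+\omega)d$. If each $\sigma>0$ admits $t\in[T,KT]$ with $\Psi(t,\sigma)\le d$, then global recovery holds for some $\lambda$.

*Proof:* At $\eta=0$, both $P(\tau)$ and $Q(\tau)$ tend to one as $\tau\to\infty$. Choose $\tau_0$ large and then $\eta_0$ small, so that for $\eta\le\eta_0$ and $\tau\in\mathcal T=[\tau_0,2K\tau_0]$,

$$P^2/Q\ge(1+\omega/2)/(1+\omega),\qquad 1/2\le Q\le2 .$$

Choose $\lambda$ with $t(\tau_0)=T$. Then $t(2K\tau_0)\ge KT$, so $t(\mathcal T)$ contains $[T,KT]$. Apply Theorem 2(a) with $d'=(1+\omega/2)d$. ∎

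**Theorem 5 (uniform amplitudes):** Let the nonzero entries be uniform on $[-1,1]$. Use (3) with $b=1$ and a fixed $\theta\in(0,1/5]\cup\{1/2\}$. Put $c_\theta=1-\theta+\theta^2/3$ for $\theta\le1/5$, and $c_{1/2}=3/4$. For every $\omega>0$ there are $\varepsilon_0,\eta_0>0$ such that global recovery holds, for some $\lambda$, whenever

$$\varepsilon\le\varepsilon_0,\qquad \eta\le\eta_0,\qquad\delta\ge(1+\omega)\,c_\theta\,\psi(\varepsilon,1).$$

For $\theta\le1/5$, failure holds if $\delta<c_\theta\psi(\varepsilon,1)$.

*Proof:* Here $\kappa=1-\theta+\theta^2/3$. The last claim follows from $\delta_F\ge\psi(\varepsilon,\kappa)\ge\kappa\psi(\varepsilon,1)$.

Let $T^2=2(1+\omega/3)\log(1/\varepsilon)$. Given $\sigma$, put $\nu=1/(2t\sigma)$ and $\vartheta=\min(1,1-\theta+\nu)$. By continuity, choose $t\in[T,2T]$ so that $t\vartheta=T$. With $u=\sigma a$, the expression in (13) equals

$$2ga+4t^2\nu(-su-\nu u^2).$$

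For $x=0$, it is at most $2|a|(|g|-T)$, because $f(|u|)+\nu|u|\ge\vartheta$. It is also at most $g^2$. The zero entries therefore contribute at most $\mathbb E[g^2\mathbf 1_{|g|>T}]=o(\varepsilon)$ to $\Psi$ as $\varepsilon\to0$.

For $0<x\le1$, the quantity $-su-\nu u^2$ can be positive only when $-x\le u<0$. Its supremum is

$$\varphi(x)=\max_{0\le r\le x}\{(1-\theta x)r-(\nu-\theta)r^2\}.$$

Negative $x$ is symmetric, and $2ga\le4|g|(|g|+t)$. Hence, uniformly in $\sigma$,

$$\Psi(t,\sigma)\le\varepsilon t^2V+O(\varepsilon T),\qquad V=4\nu\int_0^1\varphi(x)\,dx.$$

We claim that $V\le c_\theta\vartheta^2$. If $2\nu-\theta\le1$, then $\varphi(x)=x-\nu x^2$, and

$$V=2\nu-\frac{4\nu^2}3=\frac34-\frac{(4\nu-3)^2}{12}=\frac34\Big(\frac12+\nu\Big)^2-\frac{(10\nu-3)^2}{48}.$$

Thus $V\le\frac34\vartheta^2\le c_\theta\vartheta^2$. If $2\nu-\theta>1$, then $\vartheta=1$ and

$$\varphi(x)=\frac{(1-\theta x)^2-(1-(2\nu-\theta)x)_+^2}{4(\nu-\theta)},\qquad
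V=\frac{\nu}{\nu-\theta}\Big(\kappa-\frac1{3(2\nu-\theta)}\Big).$$

For $\theta\le1/5$ we have $\kappa\theta\le61/375<1/6$, which gives $V\le\kappa$. For $\theta=1/2$,

$$V=\frac34-\frac{(4\nu-3)^2}{12(2\nu-1)(4\nu-1)}\le\frac34 .$$

This proves the claim, so $\Psi(t,\sigma)\le(1+o(1))c_\theta\varepsilon T^2$.

Finally, $\psi(\varepsilon,1)\sim2\varepsilon\log(1/\varepsilon)$ [2, 12]. For small $\varepsilon$, the bound is therefore at most $d=(1+\omega/2)c_\theta\psi(\varepsilon,1)$. The ratio $\delta/d$ is bounded away from one, so Lemma 4 applies with $K=2$. ∎

Since $\delta_1\ge\psi(\varepsilon,1)$, the saving over ℓ₁ in this limit is at least $25\%$ at $\theta=1/2$. At $\theta=1/5$ the sharp factor is $61/75$.

**Theorem 6 (widely spread amplitudes):** For any $\delta>\varepsilon$ there are $\zeta,\eta_0>0$ with the following property. If $\eta\le\eta_0$, $H$ is continuous, and $H(2s)-H(s)\le\zeta$ for all $s>0$, then global recovery holds for some $\lambda$ and some penalty satisfying Definition 1.

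*Proof:* We use constants $T,L\ge1$ and $\Lambda=2^j$ with $j\ge1$, and require $\zeta\le1/(jL)$. Let $\tilde H$ be a Lipschitz nondecreasing function with $\tilde H(0)=0$ and $|\tilde H-H|\le1/L$. Set $f=e^{-L\tilde H}$. Given $\sigma$, take $t=Te^{LH(\sigma)}$, so that $T\le t\le\bar t:=Te^L$.

Suppose first that $4(|g|+\bar t)\le\Lambda$. Then only $|a|\le\Lambda/2$ matters in (13).

If $|x|\le\sigma/\Lambda$ and $|a|>1/\Lambda$, then $x+\sigma a$ has the sign of $a$ and magnitude at most $\Lambda\sigma$. Since $H(\Lambda\sigma)-H(\sigma)\le1/L$, we get $tsa\ge Te^{-2}|a|$. Allowing also for $|a|\le1/\Lambda$ gives

$$m\le(|g|-Te^{-2})_+^2+2(|g|+\bar t)/\Lambda .$$

If $|x|>\Lambda\sigma$, then $|x+\sigma a|\ge|x|/2$, so

$$t|s|\le Z(x):=Te^2e^{-L(H(|x|)-H(\sigma))},\qquad m\le(|g|+Z(x))^2 .$$

Given $X\ne0$, the variable $H(|X|)$ is uniform on $[0,1]$. Hence $\mathbb E[Z(X)^2\mathbf 1_{|X|>\sigma}\mid X\ne0]\le T^2e^4/(2L)$.

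In all remaining cases we use $m\le(|g|+\bar t)^2$, noting that $\Pr(\sigma/\Lambda<|X|\le\Lambda\sigma)\le2j\zeta$. With Minkowski's inequality, these bounds give

$$\begin{aligned}
\Psi(t,\sigma)\le{}&\mathbb E(|g|-Te^{-2})_+^2+\varepsilon\Big(1+\frac{Te^2}{\sqrt{2L}}\Big)^2+\frac{2\,\mathbb E(|g|+\bar t)}\Lambda\\
&+\mathbb E\big[(|g|+\bar t)^2\big(\mathbf 1_{4(|g|+\bar t)>\Lambda}+2j\zeta\big)\big].
\end{aligned}$$

Choose $T$, $L$ and $\Lambda$ large, in this order, and then $\zeta$ small. The right side is then at most $d=(\varepsilon+\delta)/2$, uniformly in $\sigma$ and $H$. Lemma 4 with $K=e^L$ completes the proof. ∎

Pareto amplitudes with a small tail index satisfy the hypothesis. The condition $\delta>\varepsilon$ cannot be lowered, since $\delta_F\ge\varepsilon$ for every penalty. By contrast, $\delta_1/\varepsilon\to\infty$ as $\varepsilon\to0$, whatever the amplitudes.

## 5. Conclusion

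In the Gaussian model with sparse outliers, a weakly convex penalty can use fewer measurements than ℓ₁ while keeping a single stationary point, and the ADMM of [1] then converges from every starting point. For mild nonconvexity and amplitudes with enough mass near zero, the exact threshold is $\psi(\varepsilon,\kappa)/I(\eta)$.

We have not determined the exact threshold for other amplitude laws or for strong nonconvexity. With additional dense noise, Theorem 1(a) locates all stationary points, but we do not prove convergence of ADMM. Inexact updates and structured matrices are also outside this analysis.
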